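# Small Treatment Arms Need No Minimum Sample Size: One-Sided Validity of A/B Tests for Every Nonnegative Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

An online platform launches a feature when a studentized difference in means exceeds a normal quantile. For skewed metrics under unequal allocation, Gong et al. (2025) found that the normal approximation may require hundreds of millions of users. We show that protection against a false launch needs no such sample size when the treatment arm is small. Let each user be treated with probability $\pi$, and let $\alpha\le0.15$ be the one-sided level. For all sufficiently small $\pi$, the standard Horvitz–Thompson test of the average effect has worst-case error exactly $\alpha$ whenever $\alpha\ge(1+o(1))\pi$. The worst case is over all sample sizes and all nonnegative outcomes, with no moment condition and no restriction on individual effects. The threshold is asymptotically optimal, because no consistent test is valid when $\alpha<\pi$. For Welch's test on metrics whose coefficient of variation is bounded below, we deduce a sample size requirement that is free of skewness and kurtosis. We also give numerical bounds for treatments that benefit no user: at 1% traffic and nominal level 0.025, the Horvitz–Thompson test launches with probability at most 0.0257.

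## 1 Introduction

A/B tests decide which product changes reach users, and their first duty is to keep ineffective changes from being launched. Most metrics used for this purpose, such as revenue, viewing time and counts of posts, are nonnegative and dominated by a few users. Risky changes are usually shown to a small share of the traffic.

Gong et al. [11] studied this combination of skewness and imbalance. They showed that the two tails of Welch's statistic deviate from their nominal level in opposite directions. Bringing both deviations below $\epsilon$ takes a sample size of order $\text{skewness}^2/\epsilon^2$. Their expansion holds for a fixed distribution as the sample grows, under moment conditions and Cramér's condition. It therefore gives no guarantee to an experiment below the threshold. The threshold is also hard to estimate, since it depends on extreme users who may not have been observed.

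The sign of their leading term suggests a different question. For a right-skewed metric with a small treatment arm, the tail that triggers a launch is the deflated one. Does this remain true where the expansion breaks down, for every metric and every sample size? If so, a platform can secure validity through the traffic split, which it controls.

This paper answers the question for small treatment shares. Its contributions are as follows.

- We determine the worst-case launch error of the Horvitz–Thompson test over all nonnegative outcomes. It equals the nominal level down to levels of about $\pi$, and is about $\pi$ below that (Theorem 1).
- We bound the error explicitly, at every allocation, when no user benefits from treatment. This includes A/A tests (Theorem 2).
- We obtain a sample size requirement for Welch's test that does not involve the tails of the metric (Theorem 3).
- We show that the restrictions on the share, the level and the direction are necessary (Theorem 4).

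## 2 Related Works

### 2.1 Non-Normality of Studentized Statistics

Boos and Hughes-Oliver [4] and Gong et al. [11] relate the required sample size to skewness. Design-based central limit theorems assume that no unit dominates the variation [16].

The closest work is that of Chen, Kiesel and Woody [7], who drop this assumption. Under balanced allocation they obtain an asymptotic coverage floor of about 0.42 for the nominal 95% Wald interval. They also show that imbalance can reduce the two-sided coverage to $\min\{\pi,1-\pi\}$. Our result shows that, for nonnegative outcomes and small $\pi$, the lower endpoint nevertheless keeps its full nominal coverage in finite samples.

Normal tail bounds for self-normalized sums are classical under symmetry [9], where the best constant factor is about 3.18 [3]. Our summands are neither symmetric nor centered, and the factor we need is one.

### 2.2 Finite-Sample Testing

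Bahadur and Savage [2] showed that a mean cannot be tested without restricting the distribution. Randomization tests are exact for sharp nulls and, with suitable statistics, for nulls that bound every individual effect [5]. For the average effect, their studentized versions are justified asymptotically under moment conditions [21]. The nonasymptotic intervals of Sandoval et al. [17] require known bounds on the outcomes.

For one sample of nonnegative variables, Vlassis and Thomas [20] recently proved Gaffke's conjecture. We use their theorem, but it does not settle our problem. It requires a common lower bound on summands whose means are each nonpositive. In an experiment, control outcomes enter with a negative sign and are unbounded, and only the sum of the individual effects is constrained.

## 3 Preliminaries

### 3.1 Two-Sample Tests in A/B Testing

There are $N$ users. User $i$ has fixed outcomes $y_i(1)\ge0$ under treatment and $y_i(0)\ge0$ under control. The assignments $B_i$ are independent Bernoulli$(\pi)$ variables. The target is the average effect on these users,
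$$\Delta=N^{-1}\sum_i\{y_i(1)-y_i(0)\}.$$
The Horvitz–Thompson estimator and its usual conservative standard error [1] are
$$\hat\Delta=\frac1N\sum_iX_i,\qquad \hat s=\frac1N\Big(\sum_iX_i^2\Big)^{1/2},\qquad X_i=\frac{B_iy_i(1)}{\pi}-\frac{(1-B_i)y_i(0)}{1-\pi}.$$

Welch's test uses the treatment and control sample means $\bar Y,\bar X$ and the standard error $\hat s_W=(\hat\sigma_y^2/n_y+\hat\sigma_x^2/n_x)^{1/2}$. As in [11], the sample variances have divisors $n_y$ and $n_x$. The pair $(\hat\Delta,\hat s)$ is obtained from $(\bar Y-\bar X,\hat s_W)$ by using expected group sizes and uncentered second moments.

### 3.2 Error Metric and Problem Statement

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. The platform launches when $\hat\Delta>z\hat s$, at nominal one-sided level $\alpha=\bar\Phi(z)$. Define
$$\alpha^*(\pi,z)=\sup\ \Pr(\hat\Delta-\Delta>z\hat s),$$
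where the supremum is over all $N$ and all nonnegative outcomes. This quantity bounds the launch probability whenever $\Delta\le0$. It is also the worst noncoverage of the lower confidence bound $\hat\Delta-z\hat s$. We ask when $\alpha^*(\pi,z)\le\alpha$.

## 4 Methodology

### 4.1 Worst-Case Launch Error

**Theorem 1.** *For every $z_1>1$ and $\beta>0$ there is $\pi_0\in(0,1/2]$ such that, for all $\pi\le\pi_0$ and all $z\ge z_1$,*
$$\max\{\bar\Phi(z),\pi\}\ \le\ \alpha^*(\pi,z)\ \le\ \max\{\bar\Phi(z),(1+\beta)\pi\}.$$

Thus at any fixed level below $\bar\Phi(1)\approx0.159$, every sufficiently small treatment share gives $\alpha^*=\alpha$, with no remainder term. As $\alpha\to0$, the largest safe share is $(1+o(1))\alpha$.

Two facts underlie the result. An extreme outcome in the treatment arm raises the standard error along with the estimate, so it cannot cause a launch alone. An extreme control outcome can cause a false launch by going unobserved, but this happens with probability only $\pi$.

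The difficulty is that the bound is attained in the Gaussian limit, so no fixed approximation error can be tolerated. The proof shows that every departure from this limit lowers the error by more than the approximations cost.

### 4.2 An Explicit Bound at Every Allocation

Our proof of Theorem 1 gives no usable numerical value of $\pi_0$. Explicit bounds are available for the narrower null hypothesis that no user benefits. Put
$$m_z=1+\lceil\max\{2,z^2/2\}\rceil,$$
so that $m_z=3$ for $1\le z\le2$.

**Theorem 2.** *Let $z\ge1$ and $\pi\in(0,1)$, and suppose $0\le y_i(1)\le y_i(0)$ for all $i$. With $m=m_z$, for every $N$,*
$$\Pr(\hat\Delta>z\hat s)\le\sum_{j\ge0}\binom{m+j-1}{j}(1-\pi)^m\pi^j\,q_j,$$
*where $q_j=\bar\Phi(\sqrt{z^2-j})$ if $z^2-j\ge1$, and $q_j=1$ otherwise.*

### 4.3 Minimum Sample Size for Welch's Test

Welch's test centers its variances, so it can fail for a nearly constant metric with a few unobserved zeros. An observable condition excludes this case: the sample coefficient of variation should not be close to zero.

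**Theorem 3.** *Let $z_1,\beta,\pi_0$ be as in Theorem 1, and fix $z>z_1$, $\kappa>0$ and $\epsilon>0$. There is $n_0$, depending only on these constants, with the following property. If $\pi\le\pi_0$ and $N\pi\ge n_0$, then for all nonnegative outcomes with $\Delta\le0$,*
$$\Pr\big(\bar Y-\bar X>z\hat s_W,\ \hat\sigma_y\ge\kappa\bar Y\big)\le\max\{\bar\Phi(z),(1+\beta)\pi\}+\epsilon .$$
*The same holds when exactly $N\pi$ users are chosen uniformly at random for treatment.*

By conditioning on the pooled sample, the last statement covers two independent samples of fixed sizes from any common distribution on $[0,\infty)$. That distribution may be discrete and may have infinite mean. The requirement in [11] grows with skewness because it asks for accuracy in both tails. An upper bound on false launches does not have this dependence.

### 4.4 Necessity of the Conditions

**Theorem 4.** *Let $\pi\in(0,1)$ and $z>0$.*

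*(1) If any test rejects with probability $b$ for some nonnegative population of size $N$, then it rejects with probability at least $\pi b-\sqrt{\pi/N}$ for some nonnegative population with $\Delta\le0$.*

*(2) If $(1-2\pi)(2z^2+1)<3$, then $\alpha^*(\pi,z)>\bar\Phi(z)$, even among A/A populations.*

*(3) Some nonnegative A/A population has $\Pr(\hat\Delta<-z\hat s)\ge(1-\pi)^{\lfloor z^2\rfloor+1}$.*

By part (1), no test whose power approaches one can be valid at a level below $\pi$. The ordinary test therefore attains, asymptotically, the widest range of shares open to any method. Part (2) shows that $z>1$ is needed and that equal allocation is never exactly valid. Part (3) shows that the opposite tail has no protection. Equivalently, launches are unprotected when the small arm is a control holdout. The examples behind (1) and (3) are of the kind used in [2] and [7, Proposition 4.3].

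## 5 Numerical Illustration

Table 1 evaluates Theorems 2 and 4(3). Its entries are proved bounds and involve no simulation.

**Table 1.** Worst-case errors over all nonnegative A/A populations at $z=1.96$, with nominal level 0.025 in each tail.

| Treatment share | Launch error is at most | Opposite error can reach at least |
|---|---|---|
| 10% | 0.0407 | 0.656 |
| 5% | 0.0297 | 0.814 |
| 2% | 0.0264 | 0.922 |
| 1% | 0.0257 | 0.960 |

At the listed shares of 5% and below, the launch error exceeds its nominal level by less than the tolerance 0.01 used in [11]. This holds for every metric and every sample size.

## 6 Conclusion

For nonnegative metrics, a sufficiently small treatment share makes the standard one-sided test valid without any assumption on tails. The guarantee concerns the average effect on the users in the experiment, and it does not promise power.

The main open question is numerical. We have not proved that a particular pair, such as $\pi=0.01$ and $z=1.96$, lies in the range of Theorem 1. For such pairs we have only Theorem 2, under its narrower null hypothesis.

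## References

[1] P. M. Aronow and J. A. Middleton. A class of unbiased estimators of the average treatment effect in randomized experiments. *J. Causal Inference* 1, 2013.

[2] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1956.

[3] V. Bentkus and D. Dzindzalieta. A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli* 21, 2015.

[4] D. D. Boos and J. M. Hughes-Oliver. How large does $n$ have to be for $Z$ and $t$ intervals? *Amer. Statist.* 54, 2000.

[5] D. Caughey, A. Dafoe, X. Li and L. Miratrix. Randomisation inference beyond the sharp null. *J. R. Stat. Soc. B* 85, 2023.

[6] L. H. Y. Chen, X. Fang and Q.-M. Shao. From Stein identities to moderate deviations. *Ann. Probab.* 41, 2013.

[7] X. Chen, J. W. Kiesel and J. R. Woody. Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561, 2026.

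[8] C.-G. Esseen. Fourier analysis of distribution functions. *Acta Math.* 77, 1945.

[9] B. Efron. Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64, 1969.

[10] L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 1997.

[11] J. Gong, C. Wang, H. Li, J. Ma, H. Li and X. He. Beyond normality: Reliable A/B testing with non-Gaussian data. arXiv:2510.23666, 2025.

[12] J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 1960.

[13] E. Hallman. Extremal bounds for Gaussian trace estimation. arXiv:2411.15454, 2024.

[14] P. Harremoës. Bounds on tail probabilities in exponential families. arXiv:1601.05179, 2016.

[15] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

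[16] X. Li and P. Ding. General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112, 2017.

[17] R. J. Sandoval, S. Balakrishnan, A. Feller, M. I. Jordan and I. Waudby-Smith. On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744, 2026.

[18] G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 2003.

[19] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

[20] N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

[21] J. Wu and P. Ding. Randomization tests for weak null hypotheses in randomized experiments. *J. Amer. Statist. Assoc.* 116, 2021.

## A Proofs

Throughout, $E,E_0,E_1,\dots$ are independent standard exponential variables and $\zeta$ is an independent standard normal variable. The positive constants $c,C$ depend at most on $z_1$ and may change from line to line. Besides textbook inequalities, we use three results.

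**(G)** ([20]; restated in [15, Theorem 2.1].) Let $\xi_i\ge-\eta$ be independent and centered, with $\eta>0$. Put $K(\xi)=\Pr(\sum_i\xi_iE_i\le\eta E_0\mid\xi)$. Then $\Pr(K(\xi)\le u)\le u$ for all $u\in[0,1]$.

**(T)** ([19].) For $A\subset\{0,1\}^N$, let $d_A(B)=\sup_{\|w\|=1}\min_{B'\in A}\sum_iw_i1\{B_i\ne B_i'\}$. Then $\Pr(B\in A)\Pr(d_A(B)\ge t)\le e^{-t^2/4}$. Consequently a convex $\eta$-Lipschitz function of $B$ has variance at most $C\eta^2$.

**(C)** (Cramér's estimate; see [6].) Let $W$ have variance one and be a sum of independent centered variables with $|\xi_i|\le\delta$. If $w\ge0$ and $(1+w^3)\delta\le1$, then
$$\Pr(W\ge w)=\bar\Phi(w)\Big\{1+O\Big((1+w^3)\sum_i\mathbb E|\xi_i|^3\Big)\Big\}.$$

### A.1 Sums of Exponential Variables

We first turn (G) into a self-normalized bound with a gain for positive skewness. The method of transferring variance between coefficients, controlled by an inflection point, is in the spirit of [18, 13].

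Consider $Y=\mu+\sqrt w\,\zeta+\sum_ix_i(E_i-1)$ with $w>0$, density $g$ and variance $s^2$. Let $g_x$ be the density of $Y+xE$, and put $g_{x,x'}=(g_x)_{x'}$. Then
$$g_x+xg_x'=g.\tag{1}$$

**Lemma 1.** *Let $a=\max\{0,\max_ix_i\}$. Then $g$ is convex and nondecreasing to the left of $\mu-\max\{2a,\ a+\sqrt{s^2-a^2}\}$.*

*Proof.* Convolution with an exponential density does not increase the number of sign changes, so $g''$ has at most two. Since $\int g''=\int yg''=0$ and $\int y^2g''=2$, its sign pattern is $+,-,+$. Let $y_0<y_1$ be the change points. Then $g'(y_0)>0$, $g''(y_0)=0$ and $g'''(y_0)\le0$.

We claim that $g_x'''(y_0)\le0$ for every $x$. By (1), $xg_x'''(y_0)=-g_x''(y_0)$. For $x>0$ we have $g_x''(y_0)=\mathbb Eg''(y_0-xE)\ge0$, as required. For $x<0$, consider
$$e^{y/x}g_x''(y)=|x|^{-1}\int_y^\infty e^{t/x}g''(t)\,dt.$$
This function decreases up to $y_0$, increases on $[y_0,y_1]$, and is nonnegative afterwards. It is negative somewhere, because a density cannot be convex on the whole line. Hence it is negative at $y_0$, which proves the claim.

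Put $x_0=0$, $w_0=w$, and $w_i=x_i^2$ for $i\ge1$. Integration by parts gives $(\mu-y)g=\sum_{i\ge0}w_ig_{x_i}'$. Evaluate this identity and its first two derivatives at $y_0$, and write $r=\mu-y_0$:
$$rg=\sum w_ig_{x_i}',\qquad rg'-g=\sum w_ig_{x_i}'',\qquad -2g'=\sum w_ig_{x_i}'''.$$
Thus $\omega_i=-w_ig_{x_i}'''/(2g')$ is a probability vector. At $y_0$, (1) gives $g_x''=-xg_x'''$ and $g_x'=g'+x^2g_x'''$. The first two identities become
$$rg=g'\Big(s^2-2\sum\omega_ix_i^2\Big),\qquad rg'-g=2g'\sum\omega_ix_i.$$
Eliminating $g$ yields $r^2=s^2+2\sum\omega_ix_i(r-x_i)$. If $r\ge2a$, then $x_i(r-x_i)\le a(r-a)$, and so $(r-a)^2\le s^2-a^2$. ∎

In the next two lemmas, $c_*=0$ is allowed for all $z\ge1$, and some $c_*=c_*(z_1)\in(0,1]$ is allowed for all $z\ge z_1>1$.

**Lemma 2.** *Let $\eta>0$, let $x_i\ge-\eta$ be not all zero, and put $s^2=\sum x_i^2$ and $y=-z\sqrt{s^2+2\eta^2}-(m_z-1)\eta$. Then*
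$$\Pr\Big(\sum x_i(E_i-1)\le y+c_*s^{-2}\sum(x_i^+)^3\Big)\le\bar\Phi(z).$$

*Proof.* By continuity we may add a small Gaussian component and count it in $s^2$. The distribution function $F$ satisfies $\partial F/\partial w=g'/2$ and $\partial F/\partial(x_i^2)=g_{x_i}'/2$. Regard the Gaussian component as having coefficient zero. By (1), moving variance from a component with coefficient $x$ to one with coefficient $x'$ changes $F$ at the rate
$$(g_{x'}'-g_x')/2=(x-x')g_{x,x'}''/2.\tag{2}$$

*Positive coefficients.* Replace each $x_i$ by $\min\{x_i,a\}$ and move the released variance into the Gaussian component. Let $F_a$ and $g$ be the resulting distribution function and density, for $0\le a\le\max x_i^+$. The density $g_a$ has mean $a$, variance $s^2+a^2$ and largest coefficient $a\le s$. By Lemma 1, $g_a''\ge0$ on $(-\infty,-s]$.

This can be strengthened on $I=(-\infty,-(1+z_1)s/2]$. The density proportional to $e^{-\lambda t/s}g_a(t)$ has the same form, with coefficients $x/(1+\lambda x/s)$. By Lemma 1 it is convex and nondecreasing up to $-s(1+C\lambda)$. This range contains $I$ for a small $\lambda=\lambda(z_1)>0$. Hence $g_a''\ge(\lambda/s)g_a'\ge(\lambda/s)^2g_a$ on $I$, and (1) gives $g_a''\ge cg/s^2$ there.

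Put $y_a=y+c_*s^{-2}\sum\min\{x_i^+,a\}^3$. By (2),
$$\frac{d}{da}F_a(y_a)=\sum_{i:x_i>a}a^2\{3c_*s^{-2}g(y_a)-g_a''(y_a)\}\le0.$$
The inequality holds if $c_*=0$ and $z\ge1$. It also holds if $z\ge z_1$ and $c_*$ is small, since then $y_a\in I$. It remains to bound $F_0(y)$.

*Negative coefficients.* All coefficients now lie in $[-\eta,0]$. Approximate all but an arbitrarily small part of the Gaussian component by many small negative coefficients.

Given two coefficients $-\eta<x'\le x<0$, move variance from $x$ to $x'$ until $x=0$ or $x'=-\eta$. Since $y\le-2\eta-\sqrt{s^2+2\eta^2}$, Lemma 1 gives $g_{x,x'}''(y)\ge0$. So $F(y)$ does not decrease. Eventually at most one coefficient $x$ lies in $(-\eta,0)$. Moving it to $-\eta$ does not decrease $F(y)$ either, since $g_x'(y)\ge0$ by Lemma 1.

Letting the Gaussian part vanish, we arrive at $-\eta(\Gamma_n-n)$, where $\Gamma_n$ is gamma with shape $n$ and $n\eta^2\le s^2+\eta^2$. It suffices to show
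$$\Pr(\Gamma_n\ge n+z\sqrt n+z^2/2)\le\bar\Phi(z).$$
We use the signed-root comparison, as in [14]. Let $r(x)=\operatorname{sign}(x-n)\{2(x-n-n\log(x/n))\}^{1/2}$. The density of $r(\Gamma_n)$ is proportional to $\phi(r)\,r/(x-n)$. The last factor is decreasing, since its square is $2n\int_0^1(1-u)\{n+u(x-n)\}^{-2}du$. Thus $r(\Gamma_n)$ is stochastically smaller than $\zeta$. Finally, $r(n+z\sqrt n+z^2/2)\ge z$ because $1+t+t^2/2\le e^t$ for $t\ge0$. ∎

**Lemma 3.** *If $\xi_i\ge-\eta$ are independent and centered, with $\eta>0$, then*
$$\Pr\left(\sum\xi_i+c_*\frac{\sum(\xi_i^+)^3}{\sum\xi_i^2+\eta^2}\ge z\Big(\sum\xi_i^2+3\eta^2\Big)^{1/2}+m_z\eta\right)\le\bar\Phi(z).$$

*Proof.* On this event, Lemma 2 with coefficients $-\eta,\xi_1,\xi_2,\dots$ gives $K(\xi)\le\bar\Phi(z)$. Apply (G). ∎

### A.2 Two Estimates for Bernoulli Sums

From now on let $h_i\ge0$ and $d_i\in\mathbb R$ be arbitrary, and put
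$$X_i=d_i+h_iB_i,\quad x_i=h_i(B_i-\pi),\quad \tau_i=d_i+\pi h_i,\quad S=\sum x_i,\quad V=\|X\|=\|x+\tau\|.$$
The experiment corresponds to $d_i=-y_i(0)/(1-\pi)$ and $h_i=y_i(1)/\pi-d_i$. In that case $S=N(\hat\Delta-\Delta)$ and $V=N\hat s$.

Let $\mathcal T$ and $\mathcal C$ be the treated and control sets, and define
$$U=\|h_{\mathcal T}\|,\qquad\gamma=\pi\sum\min\{h_i^2,1\}.$$

**Lemma 4.** *For $\pi\le1/2$ and $t\ge0$, we have $\Pr(S>tV)\le C(e^{-t^2/8}+\pi)$. If $1/2\le\gamma\le1$, the same bound holds for $\Pr(S+c_0>tV)$, where $c_0>0$ is an absolute constant.*

*Proof.* Suppose $1/2\le\gamma\le1$, and put $p=\pi\#\{i:h_i>1\}\le1$. With probability at least $1/4$, no user with $h_i>1$ is treated. Then $S\le S_0-p$, where $S_0$ is the sum over the other users and has variance at most one.

If $p\ge1/4$, Cantelli's inequality gives $\Pr(S_0\le1/8)\ge c$. If $p<1/4$, then $\mathbb ES_0^2\ge1/8$ and $\mathbb ES_0^4\le4$. Hence $\mathbb ES_0^-\ge c$, and the Paley–Zygmund inequality applies to $S_0^-$. In both cases $A=\{S\le-c_0\}$ has probability at least $c$.

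If $S+c_0>tU$, then $U>0$, and the weights $h_iB_i/U$ show that $d_A(B)\ge t$. By (T), this has probability at most $Ce^{-t^2/4}$. By Markov's inequality, $\|d_{\mathcal T}\|\le\|d_{\mathcal C}\|$ except with probability $2\pi$. In that case $U\le\|X_{\mathcal T}\|+\|d_{\mathcal C}\|\le\sqrt2V$. This proves the second statement.

For the first, if $\pi\#\{i:h_i>0\}\ge1$, rescale so that $\gamma=1$. Otherwise $A=\{S\le0\}$ has probability at least $1/4$, and the same argument applies. ∎

**Lemma 5.** *Let $W=\sum\xi_i$ have variance one, where $\xi_i=e_i(B_i-\pi)$ and $e_i\ge0$. Put $\sigma_i^2=\mathbb E\xi_i^2$ and $\ell=\sum e_i\sigma_i^2$. Along any sequence with $y\ge1$, $\pi\to0$ and $y^3\max e_i\to0$,*
$$\Pr(W\ge y)\le\bar\Phi(y)+\phi(y)\,\ell\,\{(y^2+2)/6+o(y^2)\}.$$

*Proof.* We use the zero-bias coupling [10]. Let $W_i=W-\xi_i$, and let $\xi_i^*$ be independent and uniform between the two values of $\xi_i$. Put
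$$f(w)=\frac{\Phi(\min\{w,y\})\bar\Phi(\max\{w,y\})}{\phi(w)},\qquad \Psi(w)=wf(w).$$
Then $\Psi-f'=1_{[y,\infty)}-\bar\Phi(y)$ almost everywhere, and $\mathbb E\xi_if(W)=\sigma_i^2\mathbb Ef'(W_i+\xi_i^*)$. Therefore
$$\sum\sigma_i^2\Pr(W_i+\xi_i^*\ge y)-\bar\Phi(y)=\sum\sigma_i^2\mathbb E\{\Psi(W_i+\xi_i^*)-\Psi(W_i+\xi_i)\}.\tag{3}$$

Let $\psi(w)=\int_0^\infty t^2e^{wt-t^2/2}dt$, which is positive and increasing. Then $\Psi'(w)=\bar\Phi(y)\psi(w)$ for $w<y$, and $\Psi'(w)=\Phi(y)\psi(-w)$ for $w>y$. Multiplying the equation for $f$ by $w$ and by $w^3-3w$ and integrating against $\phi$ gives
$$\mathbb Ef(\zeta)=\phi(y),\qquad\mathbb E(\zeta^2-1)f(\zeta)=(y^2-1)\phi(y)/3.$$
Thus $\mathbb E\Psi'(\zeta)=\mathbb E\zeta^2f(\zeta)=(y^2+2)\phi(y)/3$. Since $\Psi'$ is monotone on each side of $y$ and is $O(y^2)$, we also have
$$\int\bar\Phi(\min\{w,y\})\,|d\Psi'(w)|=O(y^2\phi(y)).$$

Uniformly in $i$, $w$ and $|t|\le e_i$,
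$$\Pr(W_i+t\ge w)-\bar\Phi(w)=o\big(\bar\Phi(\min\{w,y\})\big).$$
This follows from the Berry–Esseen theorem for $w\le1$, from (C) up to any fixed multiple of $y$, and from monotonicity beyond that. Integration by parts now gives $\mathbb E\Psi'(W_i+t)=\mathbb E\Psi'(\zeta)+o(y^2\phi(y))$. Since $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^*=(1/2-\pi)e_i$, the right side of (3) equals $\phi(y)\ell\{(y^2+2)/6+o(y^2)\}$.

Finally, $\xi_i\le\xi_i^*$ unless $B_i=1$. By (C),
$$\Pr(W\ge y)-\Pr(W_i+\xi_i^*\ge y)\le\pi\Pr(|W_i-y|\le e_i)\le C\pi\phi(y)(e_i+y^2\ell).$$
The average of these errors with weights $\sigma_i^2$ is $o(y^2\phi(y)\ell)$. ∎

### A.3 Proof of Theorem 1

The lower bound $\bar\Phi(z)$ follows from the central limit theorem with $y_i(1)=y_i(0)=1$. The lower bound $\pi$ follows from Theorem 4(1) with $y_i(1)=1$, $y_i(0)=0$ and $N\to\infty$.

We prove the upper bound for $\Pr(S>zV)$ with arbitrary $h_i\ge0$ and $d_i\in\mathbb R$. By monotonicity in $z$, it suffices to treat $\alpha=\bar\Phi(z)\ge(1+\beta)\pi$. Suppose the claim is false. Then there is a sequence of examples with
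$$\pi\to0,\qquad z\ge z_1,\qquad(1+\beta)\pi\le\alpha,\qquad\Pr(S>zV)>\alpha.\tag{4}$$
We pass to subsequences freely. Put $L=\log(1/\pi)$, so that $z^2\le2L$. Define
$$\Lambda=\pi\sum h_i\min\{h_i^2,1\},\qquad D=\|\tau\|^2,\qquad\theta=\Lambda+D.$$
Some $h_i$ is positive, so $\theta>0$.

If $\pi\#\{i:h_i>0\}\ge1$, rescale $(h,d)$ so that $\gamma=1$. Otherwise rescale so that every positive $h_i$ exceeds one and $\Lambda\ge1$. In both cases $\gamma\le1$. The quantity $\theta$ measures the distance from a Gaussian A/A experiment.

#### Case I: $\theta\ge L^{-1000}$

Since $D\le2\|d\|^2+2\pi+2\Lambda^2$, we have
$$\Lambda+\|d\|^2\ge cL^{-1000}.\tag{5}$$

*Step 1: dominant users.* Let user 1 maximize $|d_i|$, and put $q=\Pr(S>zV\mid B_1=1)$. Set $\rho=\pi^{1/16}$ and
$$H=\{i:\ d_i^2>\rho\|d\|^2\ \text{ or }\ \pi h_i>\rho(1+\Lambda)\}.$$
The second condition forces $h_i>1$, so $|H|\le2/\rho$. We will use
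$$\pi(e^{-z^2/8}+\pi)\le C\alpha\rho^2,\tag{6}$$
which follows from $e^{-z^2}\le C\alpha$ and $\pi\le\pi^{1/8}\alpha^{7/8}$.

Suppose $B_1=0$, $B_i=1$ and $z^2>2$. Let $S'',V''$ omit users 1 and $i$. Then $S\le S''+|X_i|+|d_1|$. By the Cauchy–Schwarz inequality,
$$zV\ge\sqrt{z^2-2}\,V''+|X_i|+|d_1|.$$
Lemma 4 and (6) give $\Pr(S>zV,B_1=0,B_i=1)\le C\alpha\rho^2$. For $z^2\le2$ this bound is immediate. Its sum over $i\in H$ is $O(\alpha\rho)$.

Put $Z=\sum_{\mathcal T}\min\{h_i^2,1\}$ and $R=2L+2$. A sum of independent $[0,1]$-valued variables with mean at most one exceeds $R$ with probability at most $e^{e-1-R}\le\pi^2$. This applies to $Z$ and, if $d\ne0$, to $\sum_{\mathcal T\setminus H}d_i^2/(\rho\|d\|^2)$. Define
$$\mathcal G=\{\mathcal T\cap H=\emptyset,\ Z\le R,\ \|d_{\mathcal T}\|^2\le R\rho\|d\|^2\},\qquad z'=z(1-2\sqrt{R\rho}).$$
Since $V\ge(U^2+\|d\|^2)^{1/2}-2\|d_{\mathcal T}\|$, we obtain
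$$\Pr(S>zV)\le r+\pi q+O(\alpha\rho),\qquad r=\Pr\big(\mathcal G,\ S>z'(U^2+\|d\|^2)^{1/2}\big).\tag{7}$$

*Step 2: a strict gain in $r$.* The gain in Lemma 3 is random, and it is small when no large user is treated. Shrinking the large weights turns part of it into a deterministic gain.

Put $c_1=c_*/128$ and $\lambda=c_1/R^2$. Let $\xi_i=0$ for $i\in H$, and let $\xi_i=(1-\lambda\min\{h_i^2,1\})x_i$ otherwise. These variables are independent and centered. They satisfy
$$\xi_i\ge-\eta,\qquad\sum\xi_i^2+3\eta^2\le U^2+\nu^2,\qquad\text{where }\eta=\rho(1+\Lambda),\quad\nu=3\sqrt\rho\,(1+\Lambda).$$

Let $\Theta=U^{-2}\sum_{\mathcal T}h_i^3$, with $\Theta=0$ if $U=0$. On $\mathcal G$,
$$\sum_{\mathcal T}h_i\min\{h_i^2,1\}\le R^2\Theta,\qquad U\le\sqrt R+R^{3/2}\Theta.\tag{8}$$
To see this, let $a=\max_{\mathcal T}h_i$. If $a\le1$, the sum equals $\Theta U^2$ and $U^2\le R$. If $a>1$, the sum is at most $aR$, while $U^2\le a^2R$ and $\Theta\ge a/R$.

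By (8), on $\mathcal G$ we have $\sum\xi_i\ge S+\lambda\Lambda-c_1\Theta$. Also $\xi_i\ge h_i/4$ for treated users, and $\Theta\le U$. Hence
$$\frac{\sum(\xi_i^+)^3}{\sum\xi_i^2+\eta^2}\ge\frac{\Theta U^2}{64(U^2+\nu^2)}\ge\frac{\Theta-\nu}{64}.$$
On the event defining $r$, the left side of the inequality in Lemma 3 is therefore at least
$$z'(U^2+\|d\|^2)^{1/2}+\lambda\Lambda+c_1\Theta-\nu\ \ge\ z'U+L^{-C}(1+\Lambda+U)-\nu.$$
For $\Theta\ge1$, the last inequality follows from (8). For $\Theta<1$, it follows from (5), from $U\le2R^{3/2}$, and from
$$(U^2+\|d\|^2)^{1/2}-U\ge\min\{\|d\|^2,1\}/(2U+1).$$

Put $z''=z+L^{-C}/2$. The losses $(z-z')U$, $(z''+1)\nu$ and $m_{z''}\eta$ are each $O(\pi^c)(1+\Lambda+U)$. So the event of Lemma 3 occurs with $z''$ in place of $z$, and
$$r\le\bar\Phi(z'')\le\alpha\exp(-L^{-C}/2).\tag{9}$$

*Step 3: user 1 is treated.* If $z$ is bounded, then $\pi q=O(\alpha\rho)$.

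The same is true if $\gamma=1$ and $|d_1|\le c_0$. Indeed, rejection with $B_1=1$ implies $S'+|d_1|>\sqrt{z^2-1}\,V'$, where $S',V'$ omit user 1. Lemma 4 and (6) then apply. In both situations, (7) and (9) contradict (4).

In the remaining situation $z\to\infty$, and either $\|d\|>c_0$ or every positive $h_i$ exceeds one. We show that $r=o(\alpha)$.

Put $R_1=z^2/\sqrt{\log z}$. The Chernoff bound gives $\Pr(Z>R_1)\le(e/R_1)^{R_1}=o(\alpha)$. Let $J$ count the treated users with $h_i>1$, so that $\Pr(J=j)\le1/j!$. Let $S_0,U_0$ refer to the users with $h_i\le1$. They are independent of $J$, and $Z=J+U_0^2$.

When $Z\le R_1$, the Cauchy–Schwarz inequality shows that the event defining $r$ implies
$$S_0>t_J(U_0^2+\|d\|^2)^{1/2},\qquad t_j=\sqrt{z'^2-j}\ge z/2.$$
This is impossible if every positive $h_i$ exceeds one. If $\|d\|>c_0$, it implies $S_0>(t_J+cz/R_1)U_0+1$, because $U_0^2\le R_1$ and $z/\sqrt{R_1}\to\infty$.

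Apply Lemma 3 to the summands of $S_0$, with $\eta=\pi$ and $c_*=0$. The square root there is at most $U_0+2\sqrt\pi$, and $z^2\sqrt\pi\to0$. Since also $z^2-z'^2\to0$,
$$r\le o(\alpha)+\sum_{j\le R_1}\frac{\bar\Phi(t_j+cz/R_1)}{j!}\le o(\alpha)+C\alpha e^{-c\sqrt{\log z}}\sum_j\frac{e^{j/2}}{j!}=o(\alpha).$$
Now (7) gives $\Pr(S>zV)\le\alpha/(1+\beta)+o(\alpha)$, contradicting (4).

#### Case II: $\theta<L^{-1000}$

Here $\gamma=1$, $\theta\to0$ and $z^{10}\theta^{0.01}\to0$. Write $\phi=\phi(z)$, and note that $\alpha\le\phi$. Call user $i$ *large* if $h_i>\delta=\theta^{0.1}$, and *small* otherwise. Then
$$p=\pi\#\{\text{large users}\}=O(\theta^{0.7}),\qquad\mu=\pi\sum_{\rm large}h_i=O(\theta^{0.8}).$$
The variance of $S_0=\sum_{\rm small}x_i$ tends to one. Rescale so that it equals one, keeping $\theta$ and the classification fixed. Then $\Lambda+D=(1+o(1))\theta$.

Put $\sigma_i^2=\mathbb Ex_i^2$ and $\ell=\sum_{\rm small}h_i\sigma_i^2=O(\theta)$. We condition on the set of treated large users.

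*Step 1: no large user is treated.* In this step, unlabelled sums are over small users. We have $S=S_0-\mu$ and $V^2=1+D'+M$, where
$$D'=\sum\tau_i^2+\sum_{\rm large}d_i^2,\qquad M=\sum k_ix_i,\qquad k_i=(1-2\pi)h_i+2\tau_i.$$
Here $D/2-\mu^2\le D'\le2D+2\mu^2$ and $|k_i|=O(\delta)$. From $\sum\sigma_i^4=O(\delta\theta)$ and the Cauchy–Schwarz inequality,
$$\sum|\tau_i|\sigma_i^2=O(\theta^{1.05}),\qquad\sum k_i^2\sigma_i^2=O(\theta^{1.1}).\tag{10}$$

For $v\ge0$ we have $\sqrt v\ge1+(v-1)/2-(v-1)^2/2$. So rejection implies $W+zM^2>y_0$, where
$$W=\sum(1-zk_i/2)x_i,\qquad y_0=z+\mu+zD'/2-zD'^2.$$
We claim that the quadratic term is negligible:
$$\Pr(y_0-zM^2<W<y_0-\theta^{1.05})=o(\phi\theta).\tag{11}$$

Bernstein's inequality gives $\Pr(|M|>1/z)\le\exp(-\theta^{-0.1})=o(\phi\theta)$. On the rest of the event, $W\ge z-2/z$. Tilt the law of the small users by $e^{zW}$. Since $\mathbb Ee^{zW}\le Ce^{z^2/2}$, the original probability is at most $C\phi$ times the tilted probability. Under the tilt, the $B_i$ remain independent and have means $\pi(1+O(zh_i))$.

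Split the small users into two groups, each contributing at least $1/3$ to the tilted variance of $W$. Write $M=M_1+M_2$ accordingly. If $|M_1|\ge|M_2|$, the event confines $W$ to an interval determined by the first group, of length $4zM_1^2\ge\theta^{1.05}$. The Berry–Esseen theorem for the second group bounds the conditional probability by
$$C(zM_1^2+\theta)\le Cz\theta^{-0.05}M_1^2.$$
By (10), $M_1$ has tilted variance $O(\theta^{1.1})$ and tilted mean $O(z\theta)$. The tilted probability is thus $O(z\theta^{1.05})=o(\theta)$. The case $|M_2|\ge|M_1|$ is the same, which proves (11).

By (10), $\operatorname{Var}W=1-z(1-2\pi)\ell+O(z^2\theta^{1.05})$. The standardized threshold is therefore
$$\frac{y_0-\theta^{1.05}}{\sqrt{\operatorname{Var}W}}=z+\mu+zD'/2+z^2\ell/2+o(\theta).$$
The coefficients of the standardized $W$ are $h_i(1+o(1))\ge0$, so Lemma 5 applies. Note that $z^2/2-(z^2+2)/6=(z^2-1)/3\ge cz^2$. The conditional rejection probability is thus at most
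$$\alpha-\phi\{\mu+c(\ell+D)\}+o(\phi\theta).\tag{12}$$

*Step 2: some large users are treated.* The lower-tail inequality for sums of independent nonnegative variables gives
$$\Pr\Big(\sum_{\rm small}x_i^2<1-\theta^{0.4}\Big)\le\exp(-c\theta^{-0.3})=o(\phi\theta).$$
Discard this event. Suppose $j$ large users are treated, and let $b$ be the Euclidean norm of their values $x_i$. Since $V\ge\|x\|-\sqrt D$, rejection implies
$$S_0>z\sqrt{1+b^2}-\sqrt j\,b-2z\theta^{0.4}.\tag{13}$$
For $j<z^2$, the right side is at least $\sqrt{z^2-j}-2z\theta^{0.4}$. By (C), the probability of (13) is at most $C\phi e^{j/2}$. This bound is trivial for $j\ge z^2$. Since $j$ large users are treated with probability at most $p^j/j!$, all $j\ge2$ together contribute $O(\phi p^2)=o(\phi\theta)$.

For $j=1$, put $G(b)=\bar\Phi(z\sqrt{1+b^2}-b)$. By (C), the probability of (13) is at most $\max\{G(b),\alpha\}+O(z^3\theta^{0.4}\phi)$. With $s=zb/\sqrt{1+b^2}$,
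$$G'(b)=\phi\,(1-s)\exp\{s+sb^2-(z^2+1)b^2/2\}\le\phi\,e^{-(z^2-1)b^2/2}.$$
The inequality is trivial for $s\ge1$, and follows from $(1-s)e^s\le1$ for $s<1$. Integrating gives
$$\max\{G(b),\alpha\}\le\alpha+\phi\,(b-cb\min\{b^2,1\}).$$
Here $b=(1-\pi)h_i$ if user $i$ is the treated one, and $pz^3\theta^{0.4}=o(\theta)$. The total contribution of $j=1$ is therefore at most
$$\alpha p+\phi\mu-c\phi\,\pi\sum_{\rm large}h_i\min\{h_i^2,1\}+o(\phi\theta).\tag{14}$$

*Step 3: conclusion.* No large user is treated with probability at most $1-p+p^2/2$. Multiply (12) by this factor and add the contributions from Step 2. The terms $\alpha p$ and $\phi\mu$ cancel, and $p^2+p\mu=o(\theta)$. This leaves
$$\Pr(S>zV)\le\alpha-c\phi(\Lambda+D)+o(\phi\theta)<\alpha,$$
contradicting (4). ∎

### A.4 Proof of Theorem 2

Replacing $y_i(0)$ by $y_i(1)$ does not decrease $\hat\Delta$ and does not increase $\hat s$. We may therefore assume that the $X_i$ are centered, with control values $-a_i$. Order the users so that $a_1\ge a_2\ge\cdots$, and append infinitely many users with zero outcomes.

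Reveal the assignments in this order until the $m$-th control appears, at index $n$. The number $J=n-m$ of treated users seen so far has the negative binomial probabilities in the statement. Condition on the revealed assignments and put $\eta=a_n$. The remaining $X_i$ are independent, centered and at least $-\eta$.

The revealed controls contribute at most $-m\eta$ to $\sum X_i$ and at least $m\eta^2$ to $\sum X_i^2$. The sum of the revealed treated values is at most $\sqrt J$ times their Euclidean norm. If $z^2-J\ge1$, the Cauchy–Schwarz inequality shows that rejection implies
$$\sum_{i>n}X_i>\sqrt{z^2-J}\,\Big(\sum_{i>n}X_i^2+m\eta^2\Big)^{1/2}+m\eta.$$
This is impossible if $\eta=0$. Otherwise, Lemma 3 with $c_*=0$ bounds its conditional probability by $q_J$. ∎

### A.5 Proof of Theorem 3

Write $\alpha_+(t)=\max\{\bar\Phi(t),(1+\beta)\pi\}$ for $t\ge z_1$.

*Small negative weights.* We first show that if $h_i\ge-\eta$ for all $i$, then for every $M>0$,
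$$\Pr(S>tV+M\eta)\le\alpha_+(t)+Ct/M.\tag{15}$$
Let $S_-,V_-$ refer to the users with $h_i<0$. The $L^1$ Berry–Esseen bound shows that the laws of $S_-$ and $-S_-$ are within Wasserstein distance $C\eta$. Couple these users' assignments with a copy $B'$ so that $\mathbb E|S_-(B)+S_-(B')|\le C\eta$. By (T), we also have $\mathbb E|V_-(B)-V_-(B')|\le C\eta$.

For these users, replace $(h_i,d_i,B_i)$ by $(-h_i,-d_i,B_i')$. All weights are now nonnegative, and $S-tV$ has changed by at most $Ct\eta$ in $L^1$. Section A.3 and Markov's inequality give (15).

*Bernoulli assignment.* Take any sequence of examples with $N\pi\to\infty$. It suffices to show that the probability in Theorem 3 has limit superior at most $\alpha_+(z)$.

Let $\mu_1\le\mu_0$ be the population means under treatment and control. Put
$$u_i=y_i(1)-\mu_1,\qquad v_i=\frac{\pi(y_i(0)-\mu_0)}{1-\pi},\qquad r=\frac{(1-\pi)n_y}{\pi n_x}=1+o_P(1).$$
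Define $A_1=\sum u_i(B_i-\pi)$, $A_0=\sum v_i(B_i-\pi)$ and $V^2=\sum_{\mathcal T}u_i^2+\sum_{\mathcal C}v_i^2$. Direct calculation gives
$$n_y(\bar Y-\bar X-\Delta)=A_1+rA_0,\qquad n_y^2\hat s_W^2=\sum_{\mathcal T}u_i^2-\frac{A_1^2}{n_y}+r^2\Big(\sum_{\mathcal C}v_i^2-\frac{A_0^2}{n_x}\Big).$$
On the event in the theorem, $A_1+rA_0>0$, so $|A_1|\le(A_1+rA_0)+r|A_0|$. Moreover $\mu_0=\bar X+rA_0/n_y$ and $\bar X<\bar Y\le V/(\kappa\sqrt{n_y})$. Hence there is a deterministic $\delta\to0$ such that, outside an event of vanishing probability, the event in the theorem implies
$$A_1+A_0+\delta|A_0|>(z-\delta)V,\qquad\mu_0\le\delta(V+|A_0|).\tag{16}$$

Next we bound the negative part of $A_0$. Order the users by decreasing $|v_i|$, let $J=O_P(1)$ be the first control, and put $w^2=\sum_{i>J}v_i^2$. Given $J$, Chebyshev's inequality yields
$$A_0\ge-J\mu_0-|v_J|-O_P(w),\qquad w^2\le2V^2+O_P(|v_J|w).$$
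Since $|v_J|\le V$, we get $A_0^-=O_P(V+\mu_0)$. Under (16), it follows that $|A_0|\le A_0+O_P(V)$.

Put $\eta=3\mu_0$, $M=\delta^{-1/2}$ and $b=1+4\sqrt\delta$. Then (16) implies
$$A_1+bA_0>(z-o_P(1))V+M\eta.$$
Apply (15) with $h_i=u_i+bv_i\ge-\eta$ and $d_i=-bv_i$. The corresponding norm is at most $bV$. The limit superior is therefore at most $\alpha_+(t)$ for every $t\in[z_1,z)$. Let $t\uparrow z$.

*Fixed group sizes.* We use Hájek's coupling [12]. In a uniformly random ordering, treat either the first $N\pi$ users or the first Binomial$(N,\pi)$ users. In each arm, the smaller of the two samples is a uniformly random subset of the larger and omits a fraction $o_P(1)$ of it.

Condition on the larger sample, with size $n$ and variance $\hat\sigma^2$. By the inequalities of Chebyshev and Markov, the two means differ by $o_P(\hat\sigma/\sqrt n)$ and the two variances by $o_P(\hat\sigma^2)$. Up to vanishing probability, the event for fixed sizes thus implies the Bernoulli event with $\kappa/2$ and any $t\in(z_1,z)$. Again let $t\uparrow z$. ∎

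### A.6 Proof of Theorem 4

(1) Let $\varphi$ be the test. For any user $i$, raise $y_i(0)$ until $\Delta\le0$. The data are unchanged when $B_i=1$, so the new rejection probability is at least $\mathbb E\varphi B_i$, computed in the original population. The average of these lower bounds over $i$ is
$$\mathbb E(\varphi n_y/N)\ge\pi b-\mathbb E|n_y/N-\pi|\ge\pi b-\sqrt{\pi/N}.$$

(2) Take $y_i(1)=y_i(0)=1$ and put $\sigma^2=N\pi(1-\pi)$. The statistic is $t/\sqrt{\sigma^2+(1-2\pi)t}$ with $t=n_y-N\pi$. It exceeds $z$ exactly when $n_y>c_N$, where
$$c_N=N\pi+z\sigma+z^2(1-2\pi)/2+o(1).$$
The sequence $c_N$ is dense modulo one. To see this, restrict $N$ to multiples of an integer $k$ for which $k\pi$ is close to an integer. After subtracting that integer, the increments are eventually small and their partial sums are unbounded.

Choose a subsequence along which the fractional part of $c_N$ tends to one. Esseen's lattice expansion [8] gives
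$$\Pr(n_y>c_N)=\bar\Phi(z)+\frac{\phi(z)}{6\sigma}\{3-(1-2\pi)(2z^2+1)+o(1)\}.$$

(3) Give $j=\lfloor z^2\rfloor+1$ users the outcome one under both arms, and give all others zero. With probability $(1-\pi)^j$, all $j$ are controls. Then $\hat\Delta/\hat s=-\sqrt j<-z$. ∎
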